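\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\var}{{\rm var}}

\begin{document}

\title{\bf Minimax estimation of genetic relatedness between binary traits with dense effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for the genetic covariance and the genetic correlation of two binary traits on the logit, probit or a similar scale. The effects may be dense, and the $p$ variants follow an unknown sub-Gaussian law. Let $N$ be the number of genotyped individuals and $n$ the size of the smaller phenotyped cohort. For any fixed $\delta>0$ and any overlap between the cohorts, the rate is $n^{-1/2}$ when $p\le n^{1-\delta}$, and it is $\sqrt{p/\min(n^2,N)}$, truncated at one, when $p\ge n^{1+\delta}$. Hence $n\gg\sqrt p$ phenotypes and $N\gg p$ genotypes are enough for consistency, although no genetic value can then be predicted. The upper bound requires neither Gaussian predictors nor a correct regression model. The lower bound holds even if the linkage disequilibrium matrix and one of the two genetic values are known exactly, in contrast with continuous traits. A measure of nonlinear genetic dependence is also estimated.

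\medskip
\noindent{\it Keywords:} Genetic correlation; Liability scale; Minimax rate; Model misspecification; Reference panel.
\end{abstract}

\section{Introduction}

Many diseases share part of their genetic basis, and genome-wide association studies are routinely used to quantify how much. Let $Y,Z\in\{0,1\}$ be two disease indicators, let $X\in\mathbb R^p$ collect the variants, and put $m(X)=E(Y\mid X)$ and $h(X)=E(Z\mid X)$. Relatedness between binary traits is measured through link functions $g_1$ and $g_2$. \citet{guo2023} define the generalized genetic covariance and correlation by
\begin{align*}
I=\cov[g_1\{m(X)\},g_2\{h(X)\}],\qquad
\rho=\frac{I}{\sqrt{\var[g_1\{m(X)\}]\,\var[g_2\{h(X)\}]}}.
\end{align*}
With probit links, $\rho$ is the genetic correlation on the liability scale.

One approach begins by estimating $m$ and $h$. \citet{wang2021} and \citet{ma2024} use sparse generalized linear models, and \citet{guo2023} allow any learner whose error is $o(n^{-1/4})$. When the effects are dense, the prediction error is of order $\min\{1,\sqrt{p/n}\}$, so this requirement amounts to $p=o(\sqrt n)$. Association studies usually have $p\gg n$.

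A second approach never estimates the effects. For linear models with a known linkage disequilibrium (LD) matrix, quadratic statistics attain the rate $n^{-1/2}+\sqrt p/n$ \citep{dicker2014,kong2018}. \citet{cai2020} study the use of unlabeled genotypes, and \citet{lu2026} determines the cost of an unknown LD matrix for a linear functional. For binary traits, this approach has relied on normality of the genetic value. \citet{kong2018} treat logistic regression with Gaussian predictors. \citet{chen2024} treat generalized linear models with $p\asymp n$, where the predictors are Gaussian, or have independent components and suitably spread effects. Methods in common use postulate random effects \citep{bulik2015,weissbrod2018}.

Normality matters because, by Stein's lemma, it makes the effect vector a scalar multiple of the linear regression coefficient. Population structure and loci of large effect destroy this relation. The effect vector is then the solution of $p+1$ coupled nonlinear equations, and $I$ is an implicit function of a mean vector that cannot be estimated. General results on smooth functionals do not help, since they require $p\ll n$ \citep{koltchinskii2021}. We know of no earlier consistent estimator for dense effects, $p\gg n$ and a general design, even when the law of $X$ is given.

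This paper finds the optimal rate for the problem. Firstly, we construct estimators of $I$ and $\rho$ with error of order
\begin{align}\label{rate}
r=\frac1{\sqrt n}+\frac{\sqrt p}{n}+\sqrt{\frac pN}
\end{align}
for every sub-Gaussian design, where $N$ counts all genotyped individuals. The design may be unknown and the regression model misspecified. Secondly, we prove that $r$ cannot be improved when $p\ge n^{1+\delta}$. Its last term has no counterpart for continuous traits with known LD, and it remains when all genotype moments up to any fixed order are known. Thirdly, we show that this term disappears when $p\le n^{1-\delta}$. Fourthly, we estimate, with error of order $r$, a measure that vanishes exactly when the two genetic values are independent. This addresses a question raised at the end of \citet{guo2023}.

Several of our tools are classical. Unbiased estimation of an approximating polynomial, with variance governed by Hilbert--Schmidt norms of derivatives, goes back to \citet{ibragimov1986} and \citet{lepski1999}. We fit the design by minimum distance, in the spirit of \citet{yatracos1985}. The lower bound uses moment matching along a hidden direction, as in \citet{diakonikolas2017}, and a second moment bound on posterior overlaps of the kind used by \citet{banks2018}. The main new step is a bound in the Schatten $4$-norm that is preserved by Newton's method, and so passes to the solution of the estimating equations.

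Section \ref{sec2} constructs the estimator of $I$. Section \ref{sec3} treats $\rho$ and nonlinear dependence, and Section \ref{sec4} gives the lower bounds and the minimax rate. Section \ref{sec5} discusses what remains open. All proofs are in the Appendix.

\section{Estimation for generalized genetic covariance}\label{sec2}

Consider $N$ independent copies of $(X,Y,Z)$, with $p\ge2$. The genotype $X$ is observed for all of them. The trait $Y$ is observed on a fixed subset of size $N_y$, and $Z$ on a fixed subset of size $N_z$. The two subsets may overlap in any way. Individuals in neither subset form a reference panel, which may be empty. Put $n=\min(N_y,N_z)\ge1$ and $(Y_1,Y_2)=(Y,Z)$.

Let $V$ be the space of affine functions on $\mathbb R^p$, of dimension $D=p+1$. For a law $Q$, write $Q\phi=\int\phi\,dQ$, let $\|\cdot\|_{Q,q}$ be the norm of $L_q(Q)$, and let $\|\cdot\|_Q=\|\cdot\|_{Q,2}$. The law of $X$ is $P$. Constants $\kappa\ge2$ and $B\ge2$ are fixed throughout.

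\begin{condition}\label{c1}
The covariance matrix of $P$ is nonsingular, and $\|v\|_{P,q}\le\kappa\sqrt q\,\|v\|_P$ for all $v\in V$ and $q\ge2$.
\end{condition}

\begin{condition}\label{c2}
For $a=1,2$, the inverse link $\sigma_a=g_a^{-1}$ maps $\mathbb R$ into $(0,1)$, has a positive derivative, and extends to a bounded holomorphic function on a strip $|{\rm Im}\,z|<c_0$, where $0<c_0\le1$.
\end{condition}

\begin{condition}\label{c3}
For $a=1,2$, there is $f_a\in V$ with $\|f_a\|_P\le B$ and $\var\{f_a(X)\}\ge B^{-2}$ such that
\begin{align}\label{score}
E\bigl([Y_a-\sigma_a\{f_a(X)\}]\,w(X)\bigr)=0\qquad\text{for all }w\in V.
\end{align}
\end{condition}

The solution of \eqref{score} is unique because $\sigma_a$ is increasing. Our targets are
\begin{align*}
I=\cov\{f_1(X),f_2(X)\},\qquad \rho={\rm corr}\{f_1(X),f_2(X)\}.
\end{align*}
If the effects are additive on the link scale, then $f_1=g_1(m)$ and $f_2=g_2(h)$, and these are the quantities in the Introduction. Otherwise they are the narrow-sense versions defined by the working models. Let $\mathcal S$ be the set of laws satisfying Condition \ref{c1}. For fixed links satisfying Condition \ref{c2}, let $\mathcal M$ be the set of laws of $(X,Y,Z)$ satisfying Conditions \ref{c1} and \ref{c3}.

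\begin{example}
The logit, probit and complementary log-log links satisfy Condition \ref{c2}. Condition \ref{c1} is affine invariant, so it does not restrict the condition number of the LD matrix. By Hoeffding's inequality, it holds with $\kappa$ of order $\pi_0^{-1/2}$ for independent LD blocks whose configurations have probability at least $\pi_0$. It is also preserved under mixing of subpopulations with weights at least $\pi_1$, with $\kappa$ replaced by $\kappa\pi_1^{-1/2}$.
\end{example}

We first fix a design $Q\in\mathcal S$ and give $V$ the inner product of $L_2(Q)$. Let $\Pi$ be the orthogonal projection onto $V$, and define
\begin{align*}
\Psi_a(v)=\Pi\sigma_a(v),\qquad
\Theta(b)=\{(\Psi_1(v_1),\Psi_2(v_2)):\|v_1\|_Q\le b,\ \|v_2\|_Q\le b\}.
\end{align*}
Let $\Gamma_Q(v_1,v_2)$ be any one of
\begin{align}\label{list}
\cov_Q(v_a,v_{a'}),\qquad Q\cos(t_1v_1+t_2v_2),\qquad Q\sin(t_1v_1+t_2v_2),
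\end{align}
where $a,a'\in\{1,2\}$ and $|t_1|,|t_2|\le1$. The last two choices are needed only in Section \ref{sec3}. Put
\begin{align*}
F_Q(\theta)=\Gamma_Q\{\Psi_1^{-1}(\theta_1),\Psi_2^{-1}(\theta_2)\}.
\end{align*}
When $Q=P$, equation \eqref{score} says that $\Psi_a(f_a)=\Pi E(Y_a\mid X)$, which is the mean of an observable vector. Thus $I$ is the value of $F_P$ at a mean.

For a polynomial map $G$, write $G(\theta+w)=\sum_jG_j(\theta)[w,\ldots,w]$, where $G_j(\theta)$ is symmetric and $j$-linear. If $W_1,\ldots,W_k$ are independent with mean $\theta$ and $G$ has degree at most $k$, then
\begin{align*}
U_k(G)=\sum_{j}\binom kj^{-1}\sum_{i_1<\cdots<i_j}G_j(0)[W_{i_1},\ldots,W_{i_j}]
\end{align*}
is unbiased for $G(\theta)$ \citep{hoeffding1948}. The next result shows that $F_Q$ can be estimated as accurately as a quadratic form.

\begin{proposition}\label{prop}
Suppose Condition \ref{c2} holds and let $b\ge1$. There are $c,C>0$, depending only on $b$, $\kappa$ and the links, with the following property. If $Q\in\mathcal S$ and $\sqrt D/k\le c$, there is a polynomial $\tilde F_Q$ on $V^2$, of degree at most $k$, such that
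\begin{align*}
E\{U_k(\tilde F_Q)-F_Q(\theta)\}^2\le C\Bigl(\frac1k+\frac D{k^2}\Bigr)
\end{align*}
whenever $W_1,\ldots,W_k$ are independent and identically distributed in $V^2$, with mean $\theta\in\Theta(b)$ and covariance operator of norm at most $4$.
\end{proposition}

When $P$ is unknown, we cannot take $Q$ to be the empirical law of the genotypes, which typically violates Condition \ref{c1} unless $N$ is exponential in $p$. We use a sub-Gaussian law that imitates it. The estimator has three steps.

\emph{Step 1.} Put $k=\lfloor n/4\rfloor$. Choose two disjoint groups of $k$ individuals such that $Y_a$ is observed in group $a$, and denote their data by $(X_{ai},Y_{ai})$. Let $P'$ be the empirical law of the other $N'\ge N/2$ genotypes.

\emph{Step 2.} Choose $Q\in\mathcal S$ to minimize, up to an error $1/N$,
\begin{align}\label{dist}
d(Q)=\max_{\phi\in\{{\rm id},\sigma_1,\sigma_2,\cos,\sin\}}\ \sup_{v,w\in V:\ \|v\|_{P'},\|w\|_{P'}\le4B}\bigl|(Q-P')\{\phi(v)w\}\bigr|.
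\end{align}

\emph{Step 3.} Define $W_i=(W_{1i},W_{2i})\in V^2$ by $Q(W_{ai}w)=Y_{ai}w(X_{ai})$ for all $w\in V$. Compute $U_k(\tilde F_Q)$ with $b=2B+1$, and truncate it to $[-B^2,B^2]$.

Let $\hat I$ be the result for $\Gamma_Q=\cov_Q(v_1,v_2)$. The output is set to zero if $r$ exceeds a small constant or if $P'$ has a singular covariance matrix. The functions $(v,w)\mapsto Q\{\phi(v)w\}$ form a separable set under locally uniform convergence. Step 2 can therefore be confined to a fixed countable subset of $\mathcal S$, which makes $\hat I$ measurable.

\begin{theorem}\label{upper}
Suppose Conditions \ref{c1}--\ref{c3} hold, and let $r$ be as in \eqref{rate}. For all $p$, $N$, $N_y$ and $N_z$,
\begin{align*}
E|\hat I-I|\le C\min(1,r),
\end{align*}
where $C$ depends only on $\kappa$, $B$ and the links. If $P$ is known and $Q=P$ is used, the same holds with $r$ replaced throughout by $n^{-1/2}+\sqrt p/n$.
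\end{theorem}

When $p$ is polynomially smaller than $n$, the effects can be estimated and no panel is needed. The proof of the next theorem is a higher-order bias correction in the tradition of \citet{robins2008}.

\begin{theorem}\label{low}
Suppose Conditions \ref{c1}--\ref{c3} hold and $p\le n^{1-\delta}$ for some $\delta\in(0,1)$. There is an estimator $\check I$ with $E|\check I-I|\le Cn^{-1/2}$, where $C$ depends only on $\delta$, $\kappa$, $B$ and the links.
\end{theorem}

\section{Estimation for genetic correlation and nonlinear dependence}\label{sec3}

Taking $a=a'$ in \eqref{list} gives estimators of the two genetic variances. Truncate them to $[B^{-2},B^2]$, call them $\hat B_1$ and $\hat B_2$, and put $\hat\rho=\hat I/(\hat B_1\hat B_2)^{1/2}$. Define $\check\rho$ in the same way from the construction for Theorem \ref{low}.

Under a non-Gaussian design, uncorrelated genetic values can still be dependent. Let $\varphi$ be the characteristic function of $(f_1(X),f_2(X))$, and define
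\begin{align*}
K=\int_{[-1,1]^2}|\varphi(t_1,t_2)-\varphi(t_1,0)\varphi(0,t_2)|\,dt_1dt_2.
\end{align*}
By Condition \ref{c1}, $\varphi$ is entire. Hence $K=0$ if and only if $f_1(X)$ and $f_2(X)$ are independent. The last two choices in \eqref{list} estimate the real and imaginary parts of $\varphi$. Substituting them gives an estimator $\hat K$.

\begin{theorem}\label{corr}
Suppose Conditions \ref{c1}--\ref{c3} hold. The bounds of Theorem \ref{upper} also hold for $E|\hat\rho-\rho|$ and $E|\hat K-K|$. If $p\le n^{1-\delta}$, then $E|\check\rho-\rho|\le Cn^{-1/2}$.
\end{theorem}

\begin{remark}
By Markov's inequality, $\hat I\pm Cr/\alpha$ and $\hat\rho\pm Cr/\alpha$ have coverage at least $1-\alpha$ over $\mathcal M$. The test that rejects independence when $\hat K>Cr/\alpha$ has level $\alpha$, and its power tends to one when $K/r\to\infty$.
\end{remark}

\section{Minimax rates for genetic relatedness}\label{sec4}

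The lower bounds hold in a much smaller model than $\mathcal M$. Let $P_0$ be the law of $X=(T,G)$, where $T$ is uniform on $\{-1,1\}$ and $G$ is an independent standard normal vector in $\mathbb R^{p-1}$. Label the traits so that $N_y=n$. For an integer $J\ge3$, let $\mathcal M_J$ consist of the laws in $\mathcal M$ with the following properties.
\begin{itemize}
\item Both regression models are correct, and $Y$ and $Z$ are independent given $X$.
\item The genetic value $f_2$ is the first coordinate of $X$.
\item All mixed moments of $X$ of order less than $J$ equal those of $P_0$. In particular, the LD matrix is the identity.
\end{itemize}

\begin{theorem}\label{lower}
Suppose Condition \ref{c2} holds. Let $J\ge3$, and let $\psi$ be $I$ or $\rho$.\\
{\rm (a)} Every estimator $\hat\psi$ satisfies
\begin{align*}
\sup_{\mathcal M_J}E|\hat\psi-\psi|\ge c\min\Bigl(1,\frac1{\sqrt n}+\frac{\sqrt p}n\Bigr).
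\end{align*}
This remains true if it is known that $P=P_0$.\\
{\rm (b)} If $p\ge n^{1+\delta}$ for some $\delta>0$, then every estimator also satisfies
\begin{align*}
\sup_{\mathcal M_J}E|\hat\psi-\psi|\ge c\min\Bigl(1,\sqrt{\frac pN}\Bigr).
\end{align*}
The constant $c>0$ depends only on the links and, in (b), on $\delta$ and $J$.
\end{theorem}

Theorems \ref{upper}, \ref{low}, \ref{corr} and \ref{lower} combine to give our main result.

\begin{theorem}\label{main}
Suppose Condition \ref{c2} holds. Fix $\delta\in(0,1)$, and let $\psi$ be $I$ or $\rho$. Whatever the overlap between the cohorts,
\begin{align*}
\inf_{\hat\psi}\sup_{\mathcal M}E|\hat\psi-\psi|\asymp
\begin{cases}
n^{-1/2},&p\le n^{1-\delta},\\[4pt]
\min\Bigl\{1,\sqrt{\dfrac p{\min(n^2,N)}}\Bigr\},&p\ge n^{1+\delta},
\end{cases}
\end{align*}
with constants depending only on $\delta$, $\kappa$, $B$ and the links.
\end{theorem}

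\begin{remark}
When $p\ge n^{1+\delta}$, uniformly consistent estimation is possible if and only if $n/\sqrt p\to\infty$ and $N/p\to\infty$. In that case, genotyping further individuals without phenotyping them improves the rate until $N\asymp n^2$. From then on, the design is as good as known.
\end{remark}

\begin{remark}
With identity links and known first two moments of $X$, the rate $n^{-1/2}+\sqrt p/n$ needs no panel. Theorem \ref{lower}(b) shows that, for binary traits, moments of bounded order cannot replace the panel. Its proof compares $\rho=0$ with $\rho\asymp\min(1,\sqrt{p/N})$, so the obstruction also applies to testing for zero genetic correlation. Moreover, $f_2$ is known in $\mathcal M_J$. On the observed scale, \citet{guo2023} obtain consistency when only one genetic value is consistently estimated. No such guarantee holds uniformly on the link scale.
\end{remark}

\section{Conclusions and discussions}\label{sec5}

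The genetic relatedness of two binary traits can be learned from about $\sqrt p$ phenotypes, without sparsity, normality or a correct model. The price of the link function is paid in genotypes, and Theorem \ref{main} determines it up to constants.

Some questions remain. In the window $p=n^{1+o(1)}$, Theorems \ref{upper} and \ref{lower}(a) still apply, but they need not match when $P$ is unknown and the panel is small. Our estimator establishes what is statistically possible. We do not claim that it can be computed in polynomial time, and its constants are not calibrated for practice. The least favourable designs have continuous coordinates, and we have not proved Theorem \ref{lower} with $X$ confined to $\{0,1,2\}^p$. Rare variants, for which $\kappa$ is large, and case-control sampling also call for further work.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

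\emph{Notation}: Positive constants $c$ and $C$ depend only on $\kappa$, $B$, the links and, where they occur, $b$, $\delta$ and $J$. Until the end of the proof of Proposition \ref{prop}, $Q\in\mathcal S$ is fixed and omitted from the norms. We drop the index $a$ when a single trait is considered. By Cauchy's estimate, every derivative of $\sigma$ is bounded on $\mathbb R$.

For a linear map $A$, let $\|A\|_{S_4}=\|AA^*\|_{\rm HS}^{1/2}$ be its Schatten $4$-norm, where HS denotes the Hilbert--Schmidt norm. Let $T$ be a $j$-linear map from a Euclidean space $H$ into a Hilbert space, regarded as a linear map on $H^{\otimes j}$. Define
\begin{align*}
\|T\|_*=\sup\|T(A_1\otimes\cdots\otimes A_j)\|_{S_4},
\end{align*}
where the $A_i$ range over linear maps from Euclidean spaces into $H$ with $\|A_i\|_{S_4}\le1$. For $j=0$, this is the norm of the vector $T$. We use three consequences of the definition.
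\begin{itemize}
\item[(P1)] The norm $\|\cdot\|_*$ is unchanged when the arguments are permuted, so symmetrization does not increase it. It dominates the usual multilinear norm, and equals it for $j=1$.
\item[(P2)] $\|T(T_1\otimes\cdots\otimes T_j)\|_*\le\|T\|_*\prod_i\|T_i\|_*$ for multilinear maps $T_i$ of any orders, including zero.
\item[(P3)] If $T$ is real-valued, then $\|T\|_{\rm HS}\le(\dim H)^{j/4}\|T\|_*$. To see this, take each $A_i$ to be the identity, and note that the HS and $S_4$ norms agree in rank one.
\end{itemize}

For $L\ge1$, a polynomial map $G$ is called \emph{$L$-tame at $v$} if its degree is at most $L$ and $\|G_j(v)\|_*\le L^j$ for all $j\ge1$. Tameness is preserved under composition:
\begin{itemize}
\item[(P4)] If $\bar G$ is $\bar L$-tame at $v$ and $G$ is $L$-tame at $\bar G(v)$, then $G\circ\bar G$ is $2L\bar L$-tame at $v$.
\end{itemize}
Indeed, the $i$th coefficient of $G\circ\bar G$ is the symmetrized sum of $G_j(\bar G_{i_1}\otimes\cdots\otimes\bar G_{i_j})$ over the $2^{i-1}$ ordered decompositions $i=i_1+\cdots+i_j$ into positive integers. By (P2), each term has norm at most $(L\bar L)^i$.

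\vspace{3mm}
\emph{Proof of Proposition \ref{prop}}: We need four lemmas.

\begin{lemma}\label{mono}
Let $b\ge1$ and $\beta=1+\sup\sigma'$. There is $\alpha\ge c$ such that the spectrum of the symmetric operator $\Psi'(v)$ lies in $[\alpha,\beta-1]$ whenever $\|v\|\le b$. The derivatives of $\Psi$ of each fixed order are bounded by a constant, and so are those of $\Psi^{-1}$ at $\Psi(v)$ for $\|v\|\le b$. If $\|f\|\le b-1$ and $\|\theta-\Psi(f)\|<\alpha$, then $\theta=\Psi(f')$ for some $f'$ with $\|f'-f\|\le\|\theta-\Psi(f)\|/\alpha$.
\end{lemma}

\begin{proof}
We have $\Psi^{(j)}(v)[w_1,\ldots,w_j]=\Pi\{\sigma^{(j)}(v)w_1\cdots w_j\}$, which is bounded by H\"older's inequality and Condition \ref{c1}. Let $\|w\|=1$ and $A=8\kappa^2b$. Then $Q(w^2 1_{|v|>A})\le\|w\|_4^2\,b/A\le1/2$. Hence
\begin{align*}
\tfrac12\min_{|y|\le A}\sigma'(y)\le Q\{\sigma'(v)w^2\}\le\sup\sigma'.
\end{align*}
The map $\Psi$ is the gradient of a strictly convex function, so it is injective, and the bounds for $\Psi^{-1}$ follow from the inverse function theorem. For $\|v-f\|\le1$,
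\begin{align*}
\langle\Psi(v)-\theta,v-f\rangle\ge\alpha\|v-f\|^2-\|\theta-\Psi(f)\|\,\|v-f\|.
\end{align*}
This is positive when $\|v-f\|=1$. The convex function with gradient $\Psi-\theta$ therefore has a minimizer $f'$ inside that sphere, and the display at $v=f'$ gives the last bound.
\end{proof}

\begin{lemma}\label{product}
For $\phi\in L_4(Q)$ and $j\ge1$, the map $T(w_1,\ldots,w_j)=\phi w_1\cdots w_j$ from $V^j$ to $L_2(Q)$ satisfies $\|T\|_*\le\|\phi\|_4(2\kappa\sqrt j)^j$.
\end{lemma}

\begin{proof}
Let $A_i$ send an orthonormal basis to the functions $w_{i\mu}\in V$. The operator $A_iA_i^*$ has kernel $K_i(x,x')=\sum_\mu w_{i\mu}(x)w_{i\mu}(x')$. Thus $\|K_i\|_2=\|A_i\|_{S_4}^2\le1$, where norms of kernels refer to $Q\otimes Q$.

The kernel belongs to $V$ in each variable. We apply Condition \ref{c1} in $x$, then Minkowski's integral inequality, then Condition \ref{c1} in $x'$. This is the usual tensorization argument \citep{odonnell2014}, and for $q\ge2$ it gives
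\begin{align*}
\|K_i\|_q\le\kappa\sqrt q\,\bigl\|\|K_i\|_{L_2(x)}\bigr\|_{L_q(x')}
\le\kappa\sqrt q\,\bigl\|\|K_i\|_{L_q(x')}\bigr\|_{L_2(x)}\le\kappa^2q.
\end{align*}
For $A=T(A_1\otimes\cdots\otimes A_j)$, the kernel of $AA^*$ is $\phi(x)\phi(x')\prod_iK_i(x,x')$. H\"older's inequality now yields
$\|A\|_{S_4}^2\le\|\phi\|_4^2\prod_i\|K_i\|_{4j}\le\|\phi\|_4^2(4\kappa^2j)^j$.
\end{proof}

\begin{lemma}\label{approx}
Let $\phi\in\{\sigma_1,\sigma_2,\cos,\sin\}$, $b\ge1$ and $\ell\ge2$. There is a real polynomial $s$ such that, for every $v\in V$ with $\|v\|\le b$,
\begin{align*}
\|s(v)-\phi(v)\|_4+\|s'(v)-\phi'(v)\|_4\le e^{-\ell},
\end{align*}
and the map $w\mapsto s(w)$ from $V$ to $L_2(Q)$ is $C\ell^2$-tame at $v$.
\end{lemma}

\begin{proof}
For an integer $R\ge1$, put $A=24\kappa b\sqrt R$ and define $\tau$ by $A\sinh\tau=c_0$. Let $s$ be the Chebyshev series of $\phi$ on $[-A,A]$, truncated at degree $R$. The function $\phi$ is holomorphic and bounded inside the ellipse with semi-axes $A\cosh\tau$ and $A\sinh\tau$. Its $j$th Chebyshev coefficient is therefore at most $Ce^{-j\tau}$ in modulus \citep[Theorem 8.1]{trefethen2013}.

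For real $y$, put $e(y)=\sup_{|z-y|\le c_0/4}|s(z)-\phi(z)|$. If $|y|\le A/2$, this disc lies inside the ellipse with parameter $\tau/2$, where the $j$th Chebyshev polynomial for $[-A,A]$ has modulus at most $e^{j\tau/2}$. If $|y|>A/2$, we bound that polynomial on the disc by $(1+2|z|/A)^j\le(6|y|/A)^R$. Hence
\begin{align*}
e(y)\le CAe^{-cR/A}+CR(6|y|/A)^R\qquad(y\in\mathbb R).
\end{align*}
Since $6\|v\|_{4R}/A\le1/2$, we obtain $\|e(v)\|_4\le Ce^{-c\sqrt R}$. With $R=\lceil C\ell^2\rceil$, Cauchy's estimate gives the first claim. It also gives $|s^{(j)}(y)|/j!\le(4/c_0)^j\{C+e(y)\}$. By Lemma \ref{product}, the $j$th coefficient of $w\mapsto s(w)$ at $v$ has norm at most $(C\sqrt R)^j$ for $1\le j\le R$, and it vanishes for $j>R$.
\end{proof}

\begin{lemma}\label{newton}
Let $b\ge1$ and $\ell\ge C$. There is a polynomial map $u:V\to V$ such that, whenever $\theta=\Psi(f)$ with $\|f\|\le b$, we have $\|u(\theta)-f\|\le Ce^{-\ell}$, and $u$ is $\exp\{C(\log\ell)^2\}$-tame at $\theta$.
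\end{lemma}

\begin{proof}
Put $\zeta=e^{-\ell}$. Apply Lemma \ref{approx} to $\sigma$ with radius $2b+1$, and let $S(v)=\Pi s(v)$. On the ball of that radius, $S$ is $L$-tame with $L=C\ell^2$, and $\|S-\Psi\|+\|S'-\Psi'\|\le C\zeta$. Let $\alpha$ be given by Lemma \ref{mono} for the same ball. There the operator $M(v)={\rm Id}-S'(v)/\beta$ has norm at most $1-\alpha/(2\beta)$. For an integer $l\ge1$, define
\begin{align*}
\mathcal N_l(\theta,v)=\Bigl(\theta,\ v+\beta^{-1}\sum_{i=0}^{l-1}M(v)^i\{\theta-S(v)\}\Bigr).
\end{align*}
This is a gradient step for $l=1$ and an approximate Newton step for large $l$.

We first check convergence. Let $e=v-f$ with $\|e\|\le b+1$, and let $e^+$ be the error after one step. For $l=1$, Lemma \ref{mono} gives $\|e^+\|\le(1-\alpha/\beta)\|e\|+C\zeta$. In general $\theta-S(v)=-S'(v)e+\varrho$ with $\|\varrho\|\le C(\|e\|^2+\zeta)$, so that
\begin{align*}
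e^+=M(v)^le+\beta^{-1}\sum_{i<l}M(v)^i\varrho.
\end{align*}
For $l=l_0:=\lceil2\beta\ell/\alpha\rceil$, this gives $\|e^+\|\le C_1(\|e\|^2+\zeta)$ with a constant $C_1\ge1$.

Start from $v=0$. A bounded number of gradient steps gives $\|e\|\le1/(4C_1)$. Each subsequent step with $l=l_0$ replaces $x=2C_1\|e\|\le1/2$ by at most $\max(x^2,4C_1^2\zeta)$. After $\lceil\log_2(2\ell)\rceil$ such steps, $\|e\|\le C\zeta$. All iterates satisfy $\|e\|\le b+1$. The numbers of steps do not depend on $\theta$, so the last iterate is a polynomial $u(\theta)$.

It remains to bound the coefficients of one step. Fix a point $(\theta,v)$ on this trajectory, and write $|G|=\sum_{j\ge0}\|G_j(\theta,v)\|_*z^j$ with $z=1/(2lL^2)$. Then $|\theta-S|\le C$. We have
\begin{align*}
M(v+w)y=M(v)y-\beta^{-1}\sum_{j\ge1}(j+1)S_{j+1}(v)[w,\ldots,w,y].
\end{align*}
By (P1) and (P2), every $V$-valued polynomial $G$ therefore satisfies
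\begin{align*}
|MG|\le\Bigl\{1+\sum_{j\ge1}(j+1)L^{j+1}z^j\Bigr\}|G|\le(1+C/l)|G|.
\end{align*}
It follows that $|M^i(\theta-S)|\le C$ for $i<l$, and $|\mathcal N_l|\le Cl$. The degree of $\mathcal N_l$ is at most $lL$. Thus $\mathcal N_l$ is $Cl^2L^2$-tame, and $l^2L^2\le C\ell^6$. Applying (P4) to the $O(\log\ell)$ steps completes the proof.
\end{proof}

We can now prove the proposition. Put $\varepsilon=\sqrt D/k$ and $\ell=3\log(1/\varepsilon)$. Let $u_1$ and $u_2$ be given by Lemma \ref{newton} with radius $b+1$. If $\Gamma_Q$ is a covariance, put $\tilde\Gamma=\Gamma_Q$, which is $C$-tame on bounded sets by Lemma \ref{product} and (P2). Otherwise, obtain $\tilde\Gamma$ by replacing $\cos$ or $\sin$ with the polynomial of Lemma \ref{approx} for radius $2b+4$. Define
\begin{align*}
\tilde F(\theta)=\tilde\Gamma\{u_1(\theta_1),u_2(\theta_2)\}.
\end{align*}
On $\Theta(b+1)$ we have $|\tilde F-F_Q|\le C\varepsilon^3$, and by (P4), $\tilde F$ is $L$-tame with $L=\exp\{C(\log\ell)^2\}$. For $\varepsilon\le c$ we have $L\le\varepsilon^{-1/9}\le k$.

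Let $\theta\in\Theta(b)$, and let $w\in V^2$ be a unit vector. By Lemma \ref{mono}, $\theta+xw\in\Theta(b+1)$ for $|x|\le\varepsilon$, and the first three derivatives of $F_Q$ are bounded there. On this interval, $\phi(x)=(\tilde F-F_Q)(\theta+xw)$ satisfies $|\phi|\le C\varepsilon^3$ and $|\phi'''|\le CL^3$. Taylor's formula at $x=\pm\varepsilon$ gives $|\phi'(0)|+|\phi''(0)|\le CL^3\varepsilon\le C$. So $\tilde F_1(\theta)$ and $\tilde F_2(\theta)$ have bounded operator norms. Together with (P3), this shows that
\begin{align}\label{hs}
\|\tilde F_1(\theta)\|_{\rm HS}^2\le C,\qquad\|\tilde F_2(\theta)\|_{\rm HS}^2\le CD,\qquad
\|\tilde F_j(\theta)\|_{\rm HS}^2\le(L^2\sqrt{2D})^j.
\end{align}

Write $\xi_i=W_i-\theta$. Expanding each multilinear term gives
\begin{align*}
U_k(\tilde F)=\sum_j\binom kj^{-1}\sum_{i_1<\cdots<i_j}\tilde F_j(\theta)[\xi_{i_1},\ldots,\xi_{i_j}].
\end{align*}
Terms with different index sets are orthogonal. Also, $\tilde F_j(\theta)[\xi_1,\ldots,\xi_j]$ has second moment at most $4^j\|\tilde F_j(\theta)\|_{\rm HS}^2$. Using $\binom kj\ge(k/j)^j$, $j\le L$ and \eqref{hs}, we get
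\begin{align*}
\var\{U_k(\tilde F)\}\le\frac Ck+\frac{CD}{k^2}+\sum_{j\ge3}(6L^3\varepsilon)^j\le\frac Ck+C\varepsilon^2,
\end{align*}
because $L^3\varepsilon\le\varepsilon^{2/3}$. The bias is at most $C\varepsilon^3$, and the proposition follows. \qed

\vspace{3mm}
\emph{Proof of Theorem \ref{upper}}: We prove the bound for the target $\Gamma_P(f_1,f_2)$, for every choice in \eqref{list}. These targets lie in $[-B^2,B^2]$, so we may assume that $r$ is small.

Let $\Delta$ be the supremum of $|(P'-P)\{\phi(v)w\}|$ over the five functions $\phi$ in \eqref{dist} and over $\|v\|_P,\|w\|_P\le8B$. Each $\phi$ is Lipschitz. By Condition \ref{c1}, the increment $\phi(v)w-\phi(v')w'$ has sub-exponential norm at most $C(\|v-v'\|_P+\|w-w'\|_P)$. For $j\ge1$, take a $2^{-j}$-net of the pairs $(v,w)$ with at most $e^{Cpj}$ points. Link each point to a nearest point of the preceding net, starting from $(0,0)$. We apply Bernstein's inequality \citep[Theorem 2.8.1]{vershynin2018} and a union bound. With probability at least $1-e^{-x}$, simultaneously for all $j$, every link at level $j$ contributes at most $C2^{-j}[\{(pj+x)/N'\}^{1/2}+(pj+x)/N']$. Summing over $j$ gives
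\begin{align}\label{chain}
\Pr\Bigl\{\Delta>C\Bigl(\sqrt{\frac{p+x}{N'}}+\frac{p+x}{N'}\Bigr)\Bigr\}\le e^{-x}\qquad(x>0).
\end{align}
In particular, $E\Delta\le C\sqrt{p/N}$.

Condition on the genotypes that define $P'$, and suppose that $\Delta\le c$ for a small constant $c$. Taking $\phi={\rm id}$ shows that $\|\cdot\|_{P'}$ and $\|\cdot\|_P$ agree on $V$ within a factor $2$. Hence $d(P)\le\Delta$. Since $P\in\mathcal S$, it follows that $d(Q)\le\Delta+1/N$. With $\Delta'=2\Delta+1/N$, linearity in $w$ gives
\begin{align}\label{match}
|(Q-P)\{\phi(v)w\}|\le\Delta'\|w\|_P\qquad(\|v\|_P\le2B,\ w\in V).
\end{align}
So $\|\cdot\|_Q$ and $\|\cdot\|_P$ also agree within a factor $2$.

The $W_i$ are conditionally independent and identically distributed. Their two components are independent, and $\var\{Y_aw(X)\}\le\|w\|_P^2\le4\|w\|_Q^2$. Their covariance operator thus has norm at most $4$. By \eqref{score}, their mean $\theta$ satisfies $Q(\theta_aw)=P\{\sigma_a(f_a)w\}$. Then \eqref{match} gives $\|\theta_a-\Psi_a(f_a)\|_Q\le2\Delta'$, where $\Psi_a$ is formed with $Q$. By Lemma \ref{mono}, $\theta_a=\Psi_a(f_a')$ with $\|f_a'-f_a\|_Q\le C\Delta'$, and $\theta\in\Theta(2B+1)$. Since $\Gamma_Q$ is Lipschitz on bounded sets, another use of \eqref{match} gives
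\begin{align*}
|F_Q(\theta)-\Gamma_P(f_1,f_2)|
\le|\Gamma_Q(f_1',f_2')-\Gamma_Q(f_1,f_2)|+|\Gamma_Q(f_1,f_2)-\Gamma_P(f_1,f_2)|\le C\Delta'.
\end{align*}

By Proposition \ref{prop}, the conditional mean absolute error is at most $C(n^{-1/2}+\sqrt p/n+\Delta')$. The event $\Delta>c$ has probability at most $CE\Delta$, and the error on it is at most $2B^2$. Taking expectations proves the first claim. If $P$ is known, Proposition \ref{prop} applies directly with $Q=P$. \qed

\vspace{3mm}
\emph{Proof of Theorem \ref{low}}: We may assume that $n$ is large. We use a bounded number of disjoint groups, each of size of order $n$ and each with the required trait observed. They can be chosen one after another, provided their total size is at most $n$. Let $\Phi$ be a vector of basis functions of $V$, and identify elements of $V$ with their coefficients. The estimator does not depend on this basis. We analyse it in a basis that is orthonormal in $L_2(P)$, and form $\Psi$ with $Q=P$.

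For each trait, let $\hat f$ solve the empirical version of \eqref{score} on one group. Let $\hat H$ be the average of $\sigma'(\hat f)\Phi\Phi^\top$ over a second group. Output zero if there is no unique solution or if $\hat H$ is singular. We apply the argument for \eqref{chain} with $x=\log n$. Outside an event of probability $C/n$, the empirical Gram matrix is nonsingular, and the empirical score is within $Cn^{-\delta/3}$ of $\Psi(f)-\Psi(v)$ uniformly on $\|v\|\le B+1$. The convexity argument of Lemma \ref{mono} then gives $\|\hat f-f\|\le Cn^{-\delta/3}$. Conditionally on $\hat f$, the same net argument bounds $\hat H-\Psi'(\hat f)$. Hence, with probability at least $1-C/n$,
\begin{align*}
\|\hat f-f\|+\|\hat H-\Psi'(f)\|\le\tau:=Cn^{-\delta/3}
\end{align*}
for both traits. Condition on pilot estimates with this property.

Let $J=\lceil2/\delta\rceil$. Define $T_0=E[\Phi\{Y_a-\sigma(\hat f)\}]$ and, for $1\le j\le J$,
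\begin{align*}
T_j[w_1,\ldots,w_j]=-E\{\Phi\,\sigma^{(j)}(\hat f)w_1\cdots w_j\}/j!.
\end{align*}
Consider the recursion $w^0=0$, $w^{i+1}=w^i+\hat H^{-1}\sum_{j=0}^JT_j[w^i,\ldots,w^i]$. The sum equals $\Psi(f)-\Psi(\hat f+w^i)+O(\|w^i\|^{J+1})$. Thus $e_i=\|\hat f+w^i-f\|$ satisfies
\begin{align*}
e_{i+1}\le C(\tau+e_i)e_i+C(\tau+e_i)^{J+1},
\end{align*}
and $e_J\le C\tau^{J+1}\le Cn^{-1/2}$. It therefore suffices to estimate $\cov(\hat f_1+w_1^J,\hat f_2+w_2^J)$.

By multilinearity, this is a sum of a bounded number of terms. Each term is a bounded tree of compositions of the maps $\hat H^{-1}T_j$, with the covariance form at its root. An argument of the root may also be a known vector $\hat f_a$. Replace every occurrence of a $T_j$ by its sample average over a fresh group. Replace the root by the average of $\{v(X)-v(X')\}\{w(X)-w(X')\}/2$ over disjoint pairs in another fresh group. By independence and multilinearity, each term is estimated without bias.

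We claim that the estimate $\hat w$ of each subtree has bounded mean and covariance operator of norm at most $C/n$. The claim implies $E\|\hat w\|^2\le C+CD/n\le C$. Suppose it holds for the children $\hat w_1,\ldots,\hat w_j$ of a node, where $j=0$ for a leaf, and fix a unit direction. Given the children, the variance at the node in this direction is at most $Cn^{-1}\prod_i\|\hat w_i\|^2$, by H\"older's inequality and Condition \ref{c1}. The children are independent, so this has expectation at most $C/n$. The conditional mean is a bounded multilinear form in the children. By the Efron--Stein inequality, its variance is at most $Cn^{-1}\sum_i\prod_{i'\ne i}E\|\hat w_{i'}\|^2\le C/n$. This proves the claim, and the same calculation applies at the root.

Let $\check I$ be the sum of the estimated terms, truncated to $[-B^2,B^2]$. Its mean absolute error is at most $Cn^{-1/2}$. The same construction estimates the two variances. \qed

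\vspace{3mm}
\emph{Proof of Theorem \ref{corr}}: The preceding two proofs cover the variances as well as the covariance. The map $(x,y,z)\mapsto x/\sqrt{yz}$ is Lipschitz on $[-B^2,B^2]\times[B^{-2},B^2]^2$, which gives the claims for $\rho$. The proof of Theorem \ref{upper} also bounds the mean absolute error of the estimator of $\varphi(t_1,t_2)$, uniformly on $[-1,1]^2$. That estimator is bounded and continuous in $(t_1,t_2)$. The claim for $K$ follows from the triangle inequality and Fubini's theorem. \qed

\vspace{3mm}
\emph{Proof of Theorem \ref{lower}}: Write $\sigma=\sigma_1$ and $d=p-1$, and let $\xi$ be standard normal. For a unit vector $u\in\mathbb R^d$, put $S=u^\top G$. We use the following laws of $X=(T,G)$. The sign $T$ is uniform. Given $T=t$, the vector $G$ has density $1+\gamma_t(S)$ with respect to the standard normal law, where
\begin{align}\label{orth}
|\gamma_t|\le1,\qquad E\{\gamma_t(\xi)\xi^j\}=0\quad(0\le j<J).
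\end{align}
The traits are conditionally independent and follow the regression models with $f_1=aS+y_T$ and $f_2=T$, for real numbers $a$, $y_1$ and $y_{-1}$.

By \eqref{orth}, the moments of $X$ of order less than $J$ are those of $P_0$. Under $P_0$, affine functions satisfy $\|v\|_q\le\sqrt{q-1}\,\|v\|_2$, by the hypercontractive inequality \citep{odonnell2014}. Our densities are at most $2$, so Condition \ref{c1} holds with $\kappa=2$. All choices below have $\|f_1\|_P\le2$ and $\var(f_1)\ge1/4$, so these laws belong to $\mathcal M_J$. For them,
\begin{align*}
I=(y_1-y_{-1})/2,\qquad\rho=I/\sqrt{a^2+I^2}.
\end{align*}
The law of $Z$ given $(X,Y)$ is the same throughout, so $Z$ can be ignored. By Le Cam's method, it suffices to find two mixtures at total variation distance at most $1/2$ whose values of $I$, and of $\rho$, differ by the required amount.

We use two standard facts. Let $\omega=u^\top u'$. First, if $\phi$ is orthogonal under the normal law to all polynomials of degree less than $j$, then its Hermite expansion gives, for standard normal $G$,
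\begin{align}\label{mehler}
|E\phi(u^\top G)\phi(u'^\top G)|\le|\omega|^jE\phi(\xi)^2.
\end{align}
Second, if $u$ and $u'$ are independent and uniform on the sphere, the even moments of $\sqrt d\,\omega$ are at most those of $\xi$. Hence
\begin{align}\label{sphere}
E\exp(d\omega^2/4)\le\sqrt2.
\end{align}
Below, $c_1>0$ is a sufficiently small constant.

\emph{The term $n^{-1/2}$.} Fix $u$, and take $\gamma_t=0$ and $a=1$. Compare $y_t=0$ with $y_t=c_1t/\sqrt n$. The functions $\sigma$ and $1-\sigma$ are nonnegative with bounded second derivatives, so their square roots are Lipschitz. The squared Hellinger distance between the two laws of the data is therefore at most $Cc_1^2$. Both targets differ by at least a constant times $n^{-1/2}$.

\emph{The term $\sqrt p/n$.} Again take $\gamma_t=0$. The function $\lambda=\sigma''/\sigma'$ is not constant on any interval. Otherwise, by analyticity, $\sigma'$ would be constant or exponential on $\mathbb R$, and $\sigma$ would be unbounded. Put $y^0_{-1}=-1$, and choose $y_1^0\in[1,3/2]$ with $\lambda(y_1^0)\ne\lambda(-1)$.

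The null hypothesis has $a=0$ and $y_t=y_t^0$. The alternative has $a^2=c_1\min(1,\sqrt p/n)$, a uniform direction $u$, and $y_t$ defined by $E\sigma(y_t+a\xi)=\sigma(y_t^0)$. The implicit function theorem gives
\begin{align*}
y_t=y_t^0-a^2\lambda(y_t^0)/2+O(a^4).
\end{align*}
Thus $I$ changes by at least $ca^2$, and $\rho$ changes from $1$ to at most $1-ca^2$.

Put $\pi_t=\sigma(y_t^0)$ and $\phi_t(x)=\sigma(y_t+ax)-\pi_t$. Then $E\phi_t(\xi)=0$ and $E\phi_t(\xi)^2\le Ca^2$. The likelihood ratio of an individual with $Y$ observed is $1+\phi_T(S)(Y-\pi_T)/\{\pi_T(1-\pi_T)\}$, and that of any other individual is $1$. By \eqref{mehler} with $j=1$, the chi-square divergence of the alternative from the null is at most $E\exp(Cna^2|\omega|)-1$. By \eqref{sphere}, this tends to zero with $c_1$, uniformly in $n$ and $p$. Both comparisons so far have $P=P_0$, so part (a) is proved.

\emph{The term $\sqrt{p/N}$.} By (a), we may assume that $p$ is large and $N\le p^2$. Increasing $J$ only shrinks $\mathcal M_J$, so we may also assume that $J>10(1+\delta)/\delta$. Put $\eta=c_1\min(1,\sqrt{p/N})$. Both hypotheses have $a=1$ and a uniform direction $u$. Under $H_0$, let $y_t=0$ and $\gamma_t=0$. Under $H_1$, let $y_t=t\eta$, and let $\gamma_t$ satisfy \eqref{orth} and
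\begin{align}\label{joint}
E\{\gamma_t(\xi)\sigma(\xi+t\eta)\xi^j\}=E[\{\sigma(\xi)-\sigma(\xi+t\eta)\}\xi^j]\qquad(0\le j<J).
\end{align}
Then $I=\rho=0$ under $H_0$, while $I=\eta$ and $\rho\ge\eta/2$ under $H_1$.

We first show that $\gamma_t$ exists. The $2J$ functions $x^j$ and $x^j\sigma(x)$, $0\le j<J$, are linearly independent on $[-1,1]$. Otherwise, by analyticity, $\sigma$ would be rational on $\mathbb R$. But a bounded rational function has equal limits at $\pm\infty$, and $\sigma$ is strictly increasing. For small $\eta$, the Gram matrix of the functions $x^j$ and $x^j\sigma(x+t\eta)$, under the normal weight on $[-1,1]$, therefore has a bounded inverse. The right side of \eqref{joint} is $O(\eta)$. So a linear combination of these functions, set to zero outside $[-1,1]$, satisfies all $2J$ constraints and has $|\gamma_t|\le C\eta\le1$.

Let $\mathbb Q$ be the reference law under which individuals are independent, $X\sim P_0$, and $Y$ is an independent fair coin. Given $u$, the likelihood ratio of one individual with respect to $\mathbb Q$ lies in $[0,4]$ under either hypothesis. Let $\Delta_u$ be the difference between the ratios under $H_1$ and $H_0$. It is a function of $(T,Y,S)$, or of $(T,S)$ if $Y$ is not observed. By \eqref{orth} and \eqref{joint}, for fixed $(T,Y)$ it is orthogonal to all polynomials in $S$ of degree less than $J$. Thus \eqref{mehler} gives
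\begin{align}\label{one}
|E_{\mathbb Q}\Delta_u\Delta_{u'}|\le16|\omega|^J.
\end{align}

We pass from $H_0$ to $H_1$ one individual at a time. Let $\mathbb M_i$ be the law of the data when $u$ is uniform, the first $i$ individuals follow $H_1$, and the rest follow $H_0$. Let $O$ be the data without individual $i$. The pair $(u,O)$ has the same law in the constructions of $\mathbb M_{i-1}$ and $\mathbb M_i$. Write $\pi(du\mid O)$ for the posterior law, and let $\tilde\omega$ be the inner product of two conditionally independent draws from it. By the Cauchy--Schwarz inequality and \eqref{one},
\begin{align}\label{hybrid}
{\rm TV}(\mathbb M_{i-1},\mathbb M_i)
=\frac12E_OE_{\mathbb Q}\Bigl|\int\Delta_u\,\pi(du\mid O)\Bigr|\le2(E|\tilde\omega|^J)^{1/2}.
\end{align}

To bound $\tilde\omega$, let $\Lambda_u$ be the likelihood ratio of $O$ given $u$ with respect to $\mathbb Q$, and let $\bar\Lambda$ be its average over uniform $u$. The expectation $E_{\mathbb Q}\Lambda_u\Lambda_{u'}$ factors over individuals. Each of the at most $n$ individuals with $Y$ observed contributes a factor of at most $4$. By \eqref{orth} and \eqref{mehler}, each other individual contributes at most $1+C\eta^2\omega^2$. Since $N\eta^2\le c_1^2p$, for small $c_1$ we get
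\begin{align*}
E_{\mathbb Q}\Lambda_u\Lambda_{u'}\le4^n\exp(d\omega^2/8).
\end{align*}
Put $x=p^{1/(1+\delta)}\ge n$ and $\tau^2=32x/d$. The data $O$ have density $\bar\Lambda$ with respect to $\mathbb Q$, so the event $\bar\Lambda<e^{-x}$ has probability at most $e^{-x}$. The data and the two posterior draws have joint density $\Lambda_u\Lambda_{u'}/\bar\Lambda$ with respect to $\mathbb Q$ and two independent uniform directions. Therefore, by \eqref{sphere},
\begin{align*}
\Pr(|\tilde\omega|>\tau)
&\le e^{-x}+e^x4^nE\{1_{|\omega|>\tau}\exp(d\omega^2/8)\}\\
&\le e^{-x}+\sqrt2\,e^x4^xe^{-d\tau^2/8}\le3e^{-x}.
\end{align*}
By the choice of $J$, $E|\tilde\omega|^J\le\tau^J+3e^{-x}\le p^{-5}$ for large $p$. Summing \eqref{hybrid} over the $N\le p^2$ individuals gives ${\rm TV}(\mathbb M_0,\mathbb M_N)\le2p^{-1/2}$. This proves part (b). \qed

\vspace{3mm}
\emph{Proof of Theorem \ref{main}}: For $p\le n^{1-\delta}$, combine Theorems \ref{low}, \ref{corr} and \ref{lower}(a). For $p\ge n^{1+\delta}$, we have $n^{-1/2}\le\sqrt p/n$, so $r\asymp\sqrt{p/\min(n^2,N)}$. The claim then follows from Theorems \ref{upper}, \ref{corr} and \ref{lower}. \qed

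\begin{thebibliography}{99}

\bibitem[Banks et al.(2018)]{banks2018}
Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory}, 64:4872--4894.

\bibitem[Bulik-Sullivan et al.(2015)]{bulik2015}
Bulik-Sullivan, B., et al. (2015). An atlas of genetic correlations across human diseases and traits. \emph{Nature Genetics}, 47:1236--1241.

\bibitem[Cai and Guo(2020)]{cai2020}
Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. \emph{Journal of the Royal Statistical Society, Series B}, 82:391--419.

\bibitem[Chen et al.(2024)]{chen2024}
Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

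\bibitem[Diakonikolas et al.(2017)]{diakonikolas2017}
Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{IEEE Symposium on Foundations of Computer Science}, pages 73--84.

\bibitem[Dicker(2014)]{dicker2014}
Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101:269--284.

\bibitem[Guo et al.(2023)]{guo2023}
Guo, X., Qian, Y., Shi, H., Yang, W., and Zhou, N. (2023). Semiparametric efficient estimation of genetic relatedness with machine learning methods. arXiv:2304.01849.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Ibragimov et al.(1986)]{ibragimov1986}
Ibragimov, I. A., Nemirovskii, A. S., and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 31:391--406.

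\bibitem[Koltchinskii and Zhilova(2021)]{koltchinskii2021}
Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57:351--386.

\bibitem[Kong and Valiant(2018)]{kong2018}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In \emph{Advances in Neural Information Processing Systems 31}. arXiv:1805.01626.

\bibitem[Lepski et al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Lu(2026)]{lu2026}
Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\bibitem[Ma et al.(2024)]{ma2024}
Ma, R., Guo, Z., Cai, T. T., and Li, H. (2024). Statistical inference for genetic relatedness based on high-dimensional logistic regression. \emph{Statistica Sinica}, 34.

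\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Robins et al.(2008)]{robins2008}
Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. Institute of Mathematical Statistics.

\bibitem[Trefethen(2013)]{trefethen2013}
Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et al.(2021)]{wang2021}
Wang, J., Li, S., and Li, H. (2021). A unified approach to robust inference for genetic covariance. arXiv:2106.04106.

\bibitem[Weissbrod et al.(2018)]{weissbrod2018}
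Weissbrod, O., Flint, J., and Rosset, S. (2018). Estimating SNP-based heritability and genetic correlation in case-control studies directly and with summary statistics. \emph{American Journal of Human Genetics}, 103:89--99.

\bibitem[Yatracos(1985)]{yatracos1985}
Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13:768--774.

\end{thebibliography}

\end{document}
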